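\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Dob}{\mathsf{Dob}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Wasserstein Barrier for Gradient-Free Sampling and the Optimality of Geodesic Slice Sampling on the Sphere}
\author{Claude}
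\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a distribution $\nu$ on the $d$-sphere, let $D(\nu)$ be $d$ times its squared Wasserstein distance to the uniform distribution. We prove that for every target density, every Markov chain which uses $q\geq1$ density evaluations per iteration and does not know the target's orientation has spectral gap at most $Cq/D(\nu)$. The same holds in Euclidean space, with $\nu$ the law of the direction. Dimension-independent performance without gradients therefore requires the direction to be nearly uniform. We then show that geodesic slice sampling attains this barrier, target by target, for all polynomial log-densities of bounded degree in a well-conditioned regime: its spectral gap is of order $1/(1+D(\nu))$, at $O(\log(2+D(\nu)))$ evaluations per iteration. For Gibbsian polar slice sampling we prove dimension-independent spectral gaps under unbounded perturbations of rotational invariance, and we show that it attains the barrier for well-conditioned Gaussians.
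\end{abstract}

\section{Introduction} \label{Sec:intro}

This work asks which distributions on the unit sphere $\sph^d\subset\R^n$, or on $\R^n$ itself, can be sampled at a dimension-independent cost by methods that only evaluate the target density. Throughout, $d\geq2$ and $n:=d+1$. For the uniform distribution $\U$ on $\sph^d$, Sch\"ar and Stier \cite{SS} showed that the walk along random great circles converges at a dimension-independent rate. They surmised that the slice samplers built on this walk keep that property for targets which are nearly uniform or nearly rotationally invariant.

Our contribution is to identify what ``nearly'' has to mean, for these samplers and for all their gradient-free competitors. For a distribution $\nu$ on $\sph^d$ define its \emph{anisotropy}
\[
	D(\nu):=d\cdot\W_1(\nu,\U)^2\in[0,4d],
\]
where $\W_1$ is the Wasserstein distance w.r.t.\ the Euclidean norm $|\cdot|$. For a distribution $\zeta$ on $\R^n\setminus\{0\}$ put $D(\zeta):=D(\nu)$, where $\nu$ is the law of $X/|X|$ for $X\sim\zeta$. We prove that the anisotropy bounds from below the work of every gradient-free method on every target (Theorem \ref{Thm:barrier}). We also prove that, on natural classes of targets, it is the relaxation time of geodesic and of Gibbsian polar slice sampling, up to constant factors (Theorems \ref{Thm:GSSS} and \ref{Thm:GPSS}).

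To make the first claim precise, we call any randomized, measurable and almost surely terminating procedure a \emph{gradient-free algorithm} if it takes a state (or nothing) as input, evaluates the target density at adaptively chosen points, and returns a state. Its \emph{cost} is the dimension of the linear span of the input, the evaluated points and the output. The cost is at least one and at most the number of evaluations plus two.

The algorithm may know everything about the target density $\varrho$ except its orientation. Formally, we draw $Q$ from the Haar measure on $O(n)$, run the algorithm on the density $\varrho\circ Q$ with input $Q^{-1}x$, and apply $Q$ to the result. We denote the law of the point so obtained by $P(x,\cdot)$ and call $P$ a \emph{gradient-free kernel}. The \emph{output law} of an algorithm without input is defined in the same way.

If a method does not distinguish any coordinate system, then $P$ is just its usual transition kernel. This is the case for random walk Metropolis, hit-and-run, elliptical slice sampling with an isotropic reference, their multiproposal versions, and both samplers studied here. For any other method, $P$ inherits by convexity the bounds on cost, spectral gap, contraction rate or accuracy that the method has for all rotated copies of the target.

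Section \ref{Sec:motivation} describes the two samplers and relates our results to earlier work, and Section \ref{Sec:BG} collects the known tools we use. The results are stated and proved in Section \ref{Sec:main}. Section \ref{Sec:discussion} comments on their scope.

\section{Motivation} \label{Sec:motivation}

Our first motivation comes from lower bounds for sampling. Those we know of either concern particular families of Markov chains, as in \cite{LST,PZ}, or the worst case over a class of targets, as in \cite{Chewi} for first-order methods and in \cite{VN} for gradient-free sampling of Lipschitz tilts of a Gaussian. Neither kind tells us whether a given sampler could be improved upon for a given target. Theorem \ref{Thm:barrier} is a bound of this third kind. Hiding a problem behind a random rotation is a standard device, used for sampling in \cite{Chewi}. We combine it with Milman's form of Dvoretzky's theorem \cite{Milman,Schechtman} and with the rotation coupling of \cite{SS}, which here serves to prove slow rather than fast convergence.

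Our second motivation is the behavior of two slice samplers. For $\theta\in\sph^d$ and a unit vector $z\perp\theta$, write $g_{\theta,z}(\omega):=\cos(\omega)\theta+\sin(\omega)z$.

\emph{Geodesic slice sampling on the sphere} (GSSS) \cite{GSSS}, by which we always mean the implementable variant with shrinkage, moves from $\theta$ as follows for a target density $\varrho$.
\begin{enumerate}
	\item Draw a threshold $t$ uniformly from $(0,\varrho(\theta))$ and a uniform unit vector $z\perp\theta$.
	\item Draw $\omega$ uniformly from $(0,2\pi)$ and form the bracket $(\omega-2\pi,\omega)$. We call this first point $g_{\theta,z}(\omega)$ the \emph{cut point}.
	\item While $\varrho(g_{\theta,z}(\omega))\leq t$, replace by $\omega$ the bracket endpoint of the same sign and redraw $\omega$ uniformly from the bracket. Then return $g_{\theta,z}(\omega)$.
\end{enumerate}
The convergence rates in \cite{GSSS} deteriorate with $d$, and the rate in \cite{SS} is for constant $\varrho$. The closest result for non-constant densities that we know of is due to Jiang \cite[Corollary 4]{Jiang}. It treats a geodesic Metropolis walk for the Fisher--Bingham densities $\exp(\theta^\top A\theta+b^\top\theta)$ and gives a warm-start mixing time of order $1+\Delta$ when $\Delta:=2\lambda_{\max}(A)-2\lambda_{\min}(A)+|b|$ is at most a fixed fraction of $d$. In that regime Theorem \ref{Thm:GSSS} shows that the relaxation time of GSSS is of exact order
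\[
	1+|b|^2/d+\|A-\tfrac{\tr A}{n}I\|_F^2/d^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. This stays bounded if $|b|=\sqrt d$, or if $A$ has rank one and norm $d/10$, whereas $\Delta$ is then of order $\sqrt d$ and $d$, respectively.

\emph{Gibbsian polar slice sampling} (GPSS) \cite{GPSS} targets a Lebesgue density $\eta$ on $\R^n$ through its polar form $\varrho(r,\theta):=r^d\eta(r\theta)$. It moves from $x=r\theta$ as follows.
\begin{enumerate}
	\item Draw a threshold $t$ uniformly from $(0,\varrho(r,\theta))$.
	\item Update $\theta$ as GSSS does for the density $\varrho(r,\cdot)$ and this threshold, except that the cut point is not itself proposed.
	\item Update $r$ by stepping-out and shrinkage \cite{Neal} on $\{r:\varrho(r,\theta)>t\}$. If this set is an interval, as it is for log-concave $\eta$, the new radius is exactly uniform on it.
\end{enumerate}
An iteration of either sampler stays in a plane through the origin, so its cost is at most two.

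Building on \cite{SS}, Rudolf and Sch\"ar \cite{RS} recently proved dimension-independent spectral gaps of GPSS for two classes of exactly rotationally invariant targets. The nearly invariant case was posed as an open problem in \cite{SS} and is treated only numerically in \cite{RS}. It matters for parallel affine transformation tuning \cite{PATT}, which applies GPSS after bringing the target into approximately isotropic position. Theorem \ref{Thm:GPSS} gives a positive answer for well-conditioned log-concave targets. Corollary \ref{Cor:product} shows that isotropic position alone is not enough, whichever gradient-free kernel is used.

\section{Background on Contraction and Functional Inequalities} \label{Sec:BG}

We write $\mu(f):=\int f\,d\mu$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence on a parameter is stated.

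By Kantorovich duality, for each $\nu$ there is a $1$-Lipschitz $\varphi$ with $\U(\varphi)=0$ and $\nu(\varphi)=\W_1(\nu,\U)$. The Dobrushin coefficient of a kernel on $\sph^d$ is
$\Dob(P):=\sup_{x\neq y}\W_1(P(x,\cdot),P(y,\cdot))/|x-y|$. If $\nu$ is invariant, then $\W_1(\mu P^N,\nu)\leq\Dob(P)^N\W_1(\mu,\nu)$. The spectral gap of a kernel with invariant distribution $\pi$, reversible or not, is $\gap(P):=1-\|P\|_{L^2_0(\pi)\to L^2_0(\pi)}$. Its inverse is the relaxation time.

Let $\mu\propto e^{-V}$ on $\sph^d$ or $\R^n$, where derivatives on the sphere are Riemannian. We say that $\mu$ satisfies $\mathrm{LSI}(\lambda)$ if $\mathrm{Ent}_\mu(f^2)\leq\frac2\lambda\mu(|\nabla f|^2)$ for all smooth $f$. This holds if $\mathrm{Ric}+\nabla^2V\succeq\lambda$, so that $\U$ satisfies $\mathrm{LSI}(d-1)$. It implies the Poincar\'e inequality $\Var_\mu(f)\leq\mu(|\nabla f|^2)/\lambda$, see \cite{BGL}. By \cite{OV} and \cite{AS}, respectively, it also implies
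\begin{align}
	\W_1(\mu',\mu)^2\leq\W_2(\mu',\mu)^2&\leq 2\,\KL(\mu'\,|\,\mu)/\lambda, \label{Eq:T2}\\
	\|f-\mu(f)\|_{L^u(\mu)}&\leq C\sqrt{u/\lambda}\;\|\nabla f\|_{L^u(\mu)},\qquad u\geq2. \label{Eq:moments}
\end{align}
Let $\mathcal I$ be the Gaussian isoperimetric function, which is symmetric about $1/2$ and of order $v\sqrt{\log(1/v)}$ for $v\leq1/2$. Put $\mu^+(S):=\liminf_{\varepsilon\to0}\mu(S^\varepsilon\setminus S)/\varepsilon$, with $S^\varepsilon$ the geodesic $\varepsilon$-neighborhood. We use two results of Bakry and Ledoux \cite{BL}. If $\mathrm{LSI}(\lambda)$ holds and $\mathrm{Ric}+\nabla^2V\succeq-K\lambda$, then
\begin{equation}
	\mu^+(S)\geq c(K)\sqrt\lambda\;\mathcal I(\mu(S)). \label{Eq:BL}
\end{equation}
If $\nabla^2V\succeq I$ on $\R^n$, then every Lipschitz $f\colon\R^n\to[0,1]$ satisfies
\begin{equation}
	\mathcal I(\mu(f))\leq\mu(\mathcal I(f))+\mu(|\nabla f|). \label{Eq:Bobkov}
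\end{equation}

For the Dirichlet form $\Dir$ of a $\nu$-reversible kernel, let $\Phi(v):=\inf\{\Dir(\ind_S)/\nu(S):0<\nu(S)\leq v\}$. Cheeger's inequalities \cite{LawlerSokal,GMT} state that
\begin{equation}
	\Dir(f)\geq\tfrac12\Phi(\tfrac12)^2\Var_\nu(f),\qquad\text{and}\qquad
	\Dir(f)\geq\tfrac12\Phi(v)^2\nu(f^2)\ \text{ if } f\geq0,\ \nu(f>0)\leq v. \label{Eq:Cheeger}
\end{equation}
Finally, ideal slice sampling for a strictly log-concave density on an interval has spectral gap at least $1/2$. This is the case $k=1$ of \cite[Theorem 3.10]{NRS}, whose hypothesis holds because the length of the slice at threshold $e^{-s}$ is concave in $s$.

\section{Main Results} \label{Sec:main}

The first result makes no assumption on the target beyond the existence of a density.

\begin{theorem} \label{Thm:barrier}
	Let $\pi$ be any distribution with a density on $\sph^d$ or on $\R^n$.
	\begin{enumerate}[(i)]
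		\item The output law $\mu$ of a gradient-free algorithm without input and with expected cost $q$ satisfies $D(\mu)\leq Cq$. If the cost never exceeds $k$, and $k=o(d)$, then $D(\mu)\leq(1+o(1))k$.
		\item If $P$ is a $\pi$-invariant gradient-free kernel on $\sph^d$ with expected cost at most $q$ from every state, then $1-\Dob(P)\leq Cq/D(\pi)$.
		\item If $P$ is a $\pi$-invariant gradient-free kernel with expected cost $q$ in stationarity, then
		\[
			\gap(P)\leq Cq/D(\pi).
		\]
	\end{enumerate}
\end{theorem}

\begin{corollary} \label{Cor:product}
	Let $\pi=\pi_1^{\otimes n}$, where $\pi_1\neq N(0,1)$ has a density, mean zero and variance one. Then every kernel as in (iii) has $\gap(P)\leq C(\pi_1)\,q/d$.
\end{corollary}

Indeed, for $1$-Lipschitz $\psi\colon\R\to\R$ the function $\theta\mapsto n^{-1}\sum_i\psi(\sqrt n\theta_i)$ is $1$-Lipschitz. The law of large numbers thus gives $\liminf_d D(\pi)/d\geq\W_1(\pi_1,N(0,1))^2>0$.

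For an integer $K$, we call $\nu\propto e^{-V}\U$ \emph{$K$-regular} if $V$ is a polynomial of degree at most $K$, $\max V-\min V\leq Kd$ on $\sph^d$, and $\nu$ satisfies $\mathrm{LSI}(d/K)$. On a great circle a polynomial of degree $p$ is a trigonometric polynomial, so Bernstein's inequality gives
\begin{equation}
	\|\nabla^2V\|_{\mathrm{op}}\leq p^2(\max V-\min V)/2. \label{Eq:Bernstein}
\end{equation}
Hence \emph{every} polynomial of degree $p$ with $\max V-\min V\leq d/(2p^2)$ defines a $\max\{p,4\}$-regular target. Such densities may vary by a factor exponential in $d$.

\begin{theorem} \label{Thm:GSSS}
	Let $\nu$ be $K$-regular, let $P$ be the kernel of GSSS, and put $m:=1+\Var_\U(V)$. With constants depending only on $K$, the following hold.
	\begin{enumerate}[(i)]
		\item $cm\leq1+D(\nu)\leq Cm$ and $c/m\leq\gap(P)\leq C/m$.
		\item For $\varepsilon\leq1/2$, we have $\|\U P^N-\nu\|_{\mathrm{TV}}\leq\varepsilon$ once $N\geq Cm\log(m/\varepsilon)$. Started from $\U$ or $\nu$, each iteration uses at most $C\log(2m)$ evaluations in expectation.
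		\item Every gradient-free algorithm without input whose output law is within total variation distance $1/2$ of $\nu$ has expected cost at least $cm$.
	\end{enumerate}
\end{theorem}

Thus, on each regular target, no gradient-free kernel beats the spectral gap per evaluation of GSSS by more than a factor $C\log(2+D(\nu))$, even if it was designed for that target.

\begin{theorem} \label{Thm:GPSS}
	Let $P$ be the kernel of GPSS for $\zeta\propto e^{-V}$ on $\R^n$. With constants depending only on $K$, the following hold.
	\begin{enumerate}[(i)]
		\item Let $V=V_0+\Psi$, where $V_0$ is rotationally invariant and $V,V_0\in C^2$ have Hessians between $I$ and $KI$. Suppose that $b:=\nabla\Psi(0)$ has $|b|^2\leq Kn$ and that
		\[
			-B\preceq\nabla^2\Psi(x)-A\preceq B,\qquad x\in\R^n,
		\]
		for symmetric matrices $A,B$ of operator norm at most $K$ with $\tr A=0$. Then
		\[
			\gap(P)\geq\frac{c}{1+|b|^2+\|A\|_F^2+\tr B}.
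		\]
		\item Let $\zeta=N(\bar x,\Sigma)$ with $I/K\preceq\Sigma\preceq I$ and $|\bar x|^2\leq Kn$. Then the three quantities
		\[
			1/\gap(P),\qquad 1+D(\zeta),\qquad 1+|\bar x|^2+\|\Sigma-\tfrac{\tr\Sigma}{n}I\|_F^2
		\]
		agree up to constant factors.
	\end{enumerate}
\end{theorem}

For instance, if $\Psi$ in (i) depends on only $k$ linear forms, we may take $A=0$ and $B$ equal to $K$ times a projection of rank $k$. The gap is then at least $c/(1+|b|^2+k)$ in every dimension.

\subsection{Proof of Theorem \ref{Thm:barrier}}

We first show that, seen from the target, a gradient-free algorithm explores a uniformly random subspace.

\begin{lemma} \label{Lem:frame}
	Consider a gradient-free algorithm with cost $\tau$ and final output $Y$ (after applying $Q$). There is a random orthonormal basis $u_1,\dots,u_n$ with $Y\in E_\tau$, where $E_j:=\operatorname{span}(u_1,\dots,u_j)$. Without input, the basis is Haar distributed. With input $x$, it is uniform among the bases with $u_1=x/|x|$. The same holds for $N$ iterations of a gradient-free kernel, with $\tau$ at most the sum of their costs.
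\end{lemma}
\begin{proof}
	Condition on the internal randomness and, if there is an input, on $e_1:=Q^{-1}x/|x|$. Whenever the algorithm evaluates or returns a point outside $\operatorname{span}(e_1,\dots,e_{j-1})$, define $e_j$ from it by the Gram--Schmidt procedure. After termination complete the basis by a fixed rule. Put $u_j:=Qe_j$.

	All answers received before $e_j$ is defined have the form $\varrho(Qy)$ with $y\in\operatorname{span}(e_1,\dots,e_{j-1})$. By induction, $e_j$ is therefore a function of $u_1,\dots,u_{j-1}$, and given these vectors $Q$ is uniform subject to $Qe_i=u_i$ for $i<j$. Hence $u_j$ is uniform on the unit sphere of $E_{j-1}^\perp$.

	Lastly, $N$ iterations with their own Haar matrices $Q_1,\dots,Q_N$ form a single gradient-free algorithm. An additional outer Haar matrix $Q$ does not change its law, because the $QQ_i$ are again independent and Haar distributed.
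\end{proof}

Next we need Dvoretzky's theorem for Lipschitz functions, with a subspace dimension that may depend on the subspace. A Gaussian comparison of the type \eqref{Eq:Gauss} appears in \cite{Khaoulani}, and we include a short proof.

\begin{lemma} \label{Lem:Dvoretzky}
	Let $\varphi\colon\sph^d\to\R$ be $1$-Lipschitz with $\U(\varphi)=0$. For a Haar basis put $Z_k:=\max_{E_k\cap\sph^d}\varphi$. If $R:=\sqrt n-\sqrt k-\sqrt{2\log n}>0$, then $\E Z_k\leq\sqrt k/R+6/n$. Moreover, every random index $\tau\in\{1,\dots,n\}$ satisfies $\E(Z_\tau)_+^2\leq C\,\E\tau/n$.
\end{lemma}
\begin{proof}
	Let $G\in\R^{n\times k}$, $g\in\R^n$ and $h\in\R^k$ have independent standard Gaussian entries. We claim that every $L$-Lipschitz $\psi\colon\R^n\to\R$ satisfies
	\begin{equation}
		\E\max_{|a|=1}\psi(Ga)\leq\E\psi(g)+L\sqrt k. \label{Eq:Gauss}
	\end{equation}
	By approximation, let $\psi$ be smooth and let $a$ range over a finite set. Put
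	\[
		F(y):=\beta^{-1}\log\sum_ae^{\beta y_a},\quad Y_a:=\sqrt s\,Ga+\sqrt{1-s}\,g,\quad X_a:=\psi(Y_a)+L\sqrt{1-s}\,\ip ha .
	\]
	We have $\sum_{a'}\partial_{aa'}F=0$, and $\partial_{aa'}F\leq0$ for $a\neq a'$. Gaussian integration by parts thus yields
	\[
		\frac{d}{ds}\E F(X)=\frac12\sum_{a\neq a'}(1-\ip a{a'})\,\E\Big[\partial_{aa'}F(X)\big(L^2-\ip{\nabla\psi(Y_a)}{\nabla\psi(Y_{a'})}\big)\Big]\leq0 .
	\]
	Comparing $s=1$ with $s=0$ and letting $\beta\to\infty$ proves \eqref{Eq:Gauss}.

	Extend $\varphi$ to a $1$-Lipschitz function on the unit ball with $|\varphi|\leq2$, and let $\psi(y)$ be its value at the point of the ball nearest to $y/R$. Then $\psi$ is $1/R$-Lipschitz and equals $\varphi(y/|y|)$ for $|y|\geq R$. The range of $G$ is distributed as $E_k$, and $\min_{|a|=1}|Ga|<R$ has probability at most $1/n$ \cite[Theorem II.13]{DS}. Hence $\E Z_k\leq\E\max_a\psi(Ga)+4/n$ and $\E\psi(g)\leq2/n$, which gives the first claim. As $Z_k\leq2$, it follows that $\E Z_k\leq C_0\sqrt{k/n}$ for all $k$ and $n$.

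	Each $Z_k$ is a $1$-Lipschitz function of the basis, which we may take in $SO(n)$. By concentration on $SO(n)$ \cite[Theorem 5.17]{Meckes}, the variable $\xi:=\max_k(Z_k-(C_0+1)\sqrt{k/n})_+$ satisfies $\Pp(\xi>s)\leq\sum_ke^{-c(k+ns^2)}$. So $\E\xi^2\leq C/n$, and the second claim follows from $Z_\tau\leq(C_0+1)\sqrt{\tau/n}+\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:barrier}]
	Part (i) follows from duality and the two lemmas, since $\varphi(Y/|Y|)\leq Z_\tau$. For (ii), assume $\Dob(P)<1$ and run $N:=\lceil1/(1-\Dob(P))\rceil$ iterations from $\U$. Then $\W_1(\U P^N,\pi)\leq\W_1(\U,\pi)/2$, so (i) gives $D(\pi)/4\leq D(\U P^N)\leq CqN$.

	For (iii) we cannot start from $\U$, which may be arbitrarily far from $\pi$ in $L^2$. Let $(X_N)$ be the stationary chain, $\theta_N:=X_N/|X_N|$, and $\nu$ the law of $\theta_0$. Put $\gamma:=\gap(P)$, which we may assume positive, and
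	\[
		W:=\W_1(\nu,\U),\qquad\kappa:=\sqrt{q/(\gamma d)}.
	\]
	We must show $W\leq C\kappa$. Let $\delta$ be a small absolute constant, fixed at the end. Since $W\leq2$, we may assume that $\kappa$ is small in terms of $\delta$.

	Take $N:=\lceil\gamma^{-1}\log(1/\delta)\rceil$. For vector-valued functions $f,f'$ bounded by one in norm,
	\begin{equation}
		\big|\E\ip{f(\theta_0)}{f'(\theta_N)}-\ip{\nu(f)}{\nu(f')}\big|\leq(1-\gamma)^N\leq\delta. \label{Eq:decor}
	\end{equation}
	Apply Lemma \ref{Lem:frame} given $X_0$, so that $\theta_N\in E_\tau$ and $\E\tau\leq qN$. As $\kappa$ is small, $\Pp(\tau>\delta^3d)\leq\delta$. Let $v\perp\theta_0$ be a unit vector chosen before the chain is run. Its projection onto $E_k$ has expected squared norm $(k-1)/d$. By Markov's inequality, with probability at least $1-2\delta$ its projection onto $E_\tau$ has norm at most $\delta$, and then
	\begin{equation}
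		|\ip{\theta_N}v|\leq\delta\,|\theta_N-\ip{\theta_N}{\theta_0}\theta_0|. \label{Eq:orth}
	\end{equation}

	\emph{Step 1: $\theta_0$ and $\theta_N$ are nearly orthogonal.}
	Choose a unit vector $p$ minimizing $\nu(a)$, where $a(\theta):=\arccos|\ip\theta p|$. For $\nu$-almost every $\theta$ we can write
	\[
		\pm\theta=\cos(a(\theta))\,p+\sin(a(\theta))\,f(\theta)
	\]
	with a unique sign and a unique unit vector $f(\theta)\perp p$. As a function of $p$, the angle $a(\theta)$ is Lipschitz with gradient $-f(\theta)$. Minimality and dominated convergence therefore give $\nu(f)=0$.

	Write $a_j,f_j$ for the values at $\theta_j$, and use \eqref{Eq:orth} with $v:=-\sin(a_0)p+\cos(a_0)f_0$. Its right-hand side is at most $\delta(\sin a_0+\sin a_N)$, so it implies
	\[
		\ip{f_0}{f_N}\geq\frac{\sin a_0}{\sin a_N}\cdot\frac{\cos a_N-\delta}{\cos a_0}-\frac{\delta}{\cos a_0}.
	\]
	Let $S:=\{\cos a\geq\sqrt\delta\}$ and suppose $\theta_0\in S$. If $a_N\leq a_0$, this lower bound is at least $1-2\sqrt\delta$. In all cases it is at least $-3\sqrt\delta$, because $\cos a_N<\delta$ forces $\sin a_N\geq1/2$. Split $S$ into parts $S_1,S_2$ of equal measure, with the larger values of $a$ in $S_1$. Two applications of \eqref{Eq:decor} give
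	\[
		\delta\geq\E\big[\ind_S(\theta_0)\ip{f_0}{f_N}\big]\geq\Pp(\theta_0\in S_1,\theta_N\in S_2)-3\sqrt\delta-4\delta\geq\tfrac14\nu(S)^2-3\sqrt\delta-5\delta .
	\]
	Hence $\nu(S)\leq6\delta^{1/4}$. By the choice of $p$, every unit vector $p'$ satisfies
	\[
		\nu(\ip\cdot{p'}^2)\leq\nu(\arcsin|\ip\cdot{p'}|)\leq\nu(\arcsin|\ip\cdot p|)\leq11\delta^{1/4}.
	\]
	Now \eqref{Eq:decor} for the function $\theta\mapsto\theta\theta^\top$ yields $\E\ip{\theta_0}{\theta_N}^2\leq12\delta^{1/4}$.

	\emph{Step 2: the rotation coupling.}
	Before running the chain, couple $\theta_0$ with $\theta'\sim\U$ so that $\E|\theta_0-\theta'|=W$. Choose a unit vector $w\perp\theta_0$ with $\theta'\in\operatorname{span}(\theta_0,w)$, and let $O$ be the rotation in this plane that maps $\theta_0$ to $\theta'$. As in \cite{SS},
	\[
		|O\theta_N-\theta_N|=|\theta_0-\theta'|\,\Gamma,\qquad\Gamma:=\sqrt{\ip{\theta_N}{\theta_0}^2+\ip{\theta_N}w^2}\leq1 .
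	\]
	Step 1 and \eqref{Eq:orth} with $v=w$ give $\E\Gamma^2\leq15\delta^{1/4}$.

	Let $\varphi$ be $1$-Lipschitz with $\U(\varphi)=0$ and $\nu(\varphi)=W$, and let $Z$ be its maximum over $OE_\tau\cap\sph^d$. The basis $(Ou_j)$ is Haar distributed, so by Lemma \ref{Lem:Dvoretzky}
	\begin{equation}
		\varphi(\theta_N)\leq Z+|\theta_0-\theta'|\,\Gamma,\qquad\Pp(Z>s\kappa)\leq C\gamma N/s^2. \label{Eq:rot}
	\end{equation}
	The event $\mathcal A:=\{|\theta_0-\theta'|\leq2W\}$ has probability at least $1/2$. Given $\mathcal A$, the $\pi$-density of $X_0$ is at most $2$ and thus has variance at most $1$. For any set $T$ this gives $\Pp(\theta_N\in T\mid\mathcal A)\geq\nu(T)-e^{-\gamma N}\sqrt{\nu(T)}$, and consequently
	\begin{equation}
		\nu(T)\leq4\,\Pp(\{\theta_N\in T\}\cap\mathcal A)+e^{-2\gamma N}. \label{Eq:transfer}
	\end{equation}
	Combining \eqref{Eq:rot} and \eqref{Eq:transfer}, we get
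	\[
		\nu(\varphi>W/4+s_0\kappa)\leq C\log(1/\delta)/s_0^2+4\,\Pp(\Gamma>1/8)+\delta^2\leq1/8,
	\]
	if we first fix $\delta$ small and then $s_0$ large.

	Both \eqref{Eq:rot} and \eqref{Eq:transfer} hold for every $N\geq1$. For $s\geq3$ we use them with $N=\lceil\gamma^{-1}\log s\rceil$ and $\Gamma\leq1$ to get $\nu(\varphi>2W+s\kappa)\leq Cs^{-2}\log s$. Integration gives $\nu((\varphi-2W)_+)\leq C\kappa$. Altogether,
	\[
		W=\nu(\varphi)\leq W/4+s_0\kappa+2W/8+C\kappa,
	\]
	which proves $W\leq C\kappa$.
\end{proof}

\subsection{Auxiliary results for the two samplers}

We treat both samplers at once, regarding GSSS as the case in which the radius $r$ is constant. Let $\varrho(r,\theta)$ be positive and continuous, and let $\nu$ be the law of $\theta$. Consider the stationary tuple $(r,\theta,z,t,\chi)$, where $\chi$ is the cut point, and write $\|\cdot\|$ for the $L^2$-norm under its law.

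The geodesic flow $(\theta,z)\mapsto(g_{\theta,z}(\omega),g_{\theta,z}'(\omega))$ preserves the uniform measure on orthonormal pairs. So given $r$, $t$, $\chi$ and the oriented great circle, $\theta$ is uniform on the \emph{slice}, by which we mean the part of the circle where $\varrho(r,\cdot)>t$. We call the connected components of the slice with $\chi$ removed its \emph{arcs}. Let $\Pi$ be the orthogonal projection that averages over the arc containing $\theta$. For functions of $\theta$ alone,
\[
	\Dir(f):=\|f-\Pi f\|^2
\]
is the Dirichlet form of the $\nu$-reversible kernel $f\mapsto\E[\Pi f\mid\theta]$.

The next lemma reduces shrinkage to $\Pi$. For slices with two components, a related description of shrinkage appears in \cite{LR}.

\begin{lemma} \label{Lem:shrink}
	The operator $\mathcal S$ of either shrinkage procedure satisfies $\|\mathcal SF\|\leq\|\Pi F\|$ for all square-integrable $F=F(r,\theta,t)$.
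\end{lemma}
\begin{proof}
	Both procedures preserve the uniform distribution on the slice \cite{Neal,HTR}, and that of GPSS does so for each fixed $\chi$. Thus $\mathcal S$ is a contraction. In GPSS, each bracket endpoint is $\chi$ or lies outside the slice, so each arc lies entirely inside or outside each bracket. Given the arc in which it falls, the output is therefore uniform on that arc, which means $\mathcal SF=\mathcal S\Pi F$. For GSSS the same argument applies with the components of the slice in place of the arcs, because a rejected cut point lies outside the slice. Averaging over these larger sets can only decrease the norm further.
\end{proof}

We bound $\Dir$ by the conductance method of \cite{LS}, keeping track of small sets as in \cite{ALPW}. The step length has to shrink with the size of the set, and Gaussian isoperimetry compensates for this.

\begin{proposition} \label{Prop:profile}
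	Let $m\geq1$ and $\alpha\in(0,1]$, and assume the following.
	\begin{enumerate}
		\item[(I)] $\nu^+(S)\geq\alpha\sqrt d\;\mathcal I(\nu(S))$ for all Borel sets $S$.
		\item[(F)] For each $u\geq1$ there is a set $G_u$ with $\nu(G_u)\geq1-e^{-u}$ such that, given $\theta\in G_u$, with probability at least $9/10$,
		\[
			\varrho(r,g_{\theta,z}(\omega))\geq\varrho(r,\theta)/e\quad\text{for all }0\leq\omega\leq\omega_u:=\alpha/\sqrt{m+u}.
		\]
	\end{enumerate}
	Then, with $c$ depending only on $\alpha$, we have $\Phi(e^{-\ell})^2\geq c\ell/(m+\ell)$ for $\ell\geq\log2$. In particular, $\Dir(f)\geq(c/m)\Var_\nu(f)$.
\end{proposition}
\begin{proof}
	As $\ell/(m+\ell)$ increases in $\ell$, it suffices to consider a set $S$ with $\nu(S)=e^{-\ell}$. Put $u:=L(m+\ell)$, with $L\geq2$ chosen below, and $s:=\omega_u/5$.

	Let $Y$ be the direction of $\theta+s\xi$, where $\xi\sim N(0,I/n)$. By symmetry we may realize it as $Y=g_{\theta,z}(\Omega)$, with $\Omega\in[0,\pi]$ independent of the stationary tuple. If $|\xi|^2\leq10$, then $\Omega\leq\arcsin(s\sqrt{10})\leq\omega_u$, so $\Pp(\Omega\leq\omega_u)\geq9/10$. Comparing the two Gaussians shows that for starting points at distance at most $\varepsilon:=s/(5\sqrt n)$, the laws of $Y$ differ by at most $1/10$ in total variation.

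	Call the move successful if $g_{\theta,z}([0,\Omega])$ lies in one arc, and put $M(\theta,T):=\Pp(Y\in T,\text{ success}\mid\theta)$. A successful move does not change the value of $\Pi\ind_S$. By invariance under the geodesic flow, the law of the moved tuple on the event of success is dominated by the stationary law. The triangle inequality therefore gives
	\begin{equation}
		\Pp(\ind_S(\theta)\neq\ind_S(Y),\text{ success})\leq4\,\Dir(\ind_S). \label{Eq:flow}
	\end{equation}

	For $\theta\in G_u$, the event in (F) and $\Omega\leq\omega_u$ hold together with probability at least $8/10$. The move then succeeds if $t<\varrho(r,\theta)/e$ and $\chi$ misses the path, which has conditional probability at least $1/(2e)$. So for $\theta,\theta'\in G_u$ at distance at most $\varepsilon$, the measures $M(\theta,\cdot)$ and $M(\theta',\cdot)$ have common mass at least $(0.9-0.2-0.2)/(2e)=1/(4e)$. Consequently the sets
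	\[
		S_1:=\{\theta\in G_u\cap S:M(\theta,S^c)<\tfrac1{8e}\},\qquad S_2:=\{\theta\in G_u\setminus S:M(\theta,S)<\tfrac1{8e}\}
	\]
	are at distance at least $\varepsilon$. By \eqref{Eq:flow}, the complement $S_3$ of their union satisfies
	\[
		\nu(S_3)\leq32e\,\Dir(\ind_S)+e^{-u}.
	\]
	If $\nu(S_1)\leq\nu(S)/2$, then $\nu(S_3)\geq\nu(S)/2$. Otherwise, integrate (I) over the neighborhoods of $S_1$ until their radius reaches $\varepsilon$ or their measure reaches $\frac32\nu(S_1)$. In both cases
	\[
		\nu(S_3)\geq c\,\nu(S)\min\{1,\varepsilon\sqrt{d\ell}\}\geq c\,\nu(S)\sqrt{\frac{\ell}{L(m+\ell)}} .
	\]
	The right-hand side is at least $c\,\nu(S)/\sqrt{Lm}$, while $e^{-u}\leq\nu(S)e^{-Lm}$. For a large constant $L$ the term $e^{-u}$ is thus absorbed. The last claim follows from \eqref{Eq:Cheeger}.
\end{proof}

Lower bounds on the anisotropy will come from the following test.

\begin{lemma} \label{Lem:sep}
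	Let $H\in C^2(\sph^d)$ satisfy $\U(H)=0$, $\U(|\nabla H|^2)\leq Ldm$, $\|\nabla^2H\|_{\mathrm{op}}\leq Ld$ and $\nu(H\geq m/L)\geq1/2$. Then $m\leq C(L)(1+D(\nu))$.
\end{lemma}
\begin{proof}
	We may assume that $m$ is large in terms of $L$. The Poincar\'e inequality on $\sph^d$ gives $\Var_\U(H)\leq Lm$. So under any coupling of $\theta\sim\nu$ and $\theta'\sim\U$, with probability at least $1/4$,
	\[
		H(\theta)\geq m/L,\qquad H(\theta')\leq\sqrt{8Lm}\leq m/(2L),\qquad|\nabla H(\theta')|\leq\sqrt{8Ldm}.
	\]
	On this event the geodesic distance $s$ of $\theta$ and $\theta'$ satisfies $m/(2L)\leq s\sqrt{8Ldm}+Lds^2/2$, whence $s\geq c(L)\sqrt{m/d}$.
\end{proof}

In the remaining proofs constants may depend on $K$. We call a random variable $Y$ \emph{$m$-bounded} if $\Pp(|Y|>C(m+u))\leq e^{-u}$ for all $u\geq1$. This property follows from the moment bounds $\|Y\|_{L^u}\leq C(m+u)$, $u\geq2$, and it is preserved by sums of boundedly many terms. It also passes from a law $\mu$ to a law $\mu'$ whenever $\log(d\mu'/d\mu)$ is $m$-bounded under $\mu'$, since then
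\begin{equation}
	\mu'(|Y|>y)\leq e^{-u}+e^{C(m+u)}\mu(|Y|>y). \label{Eq:change}
\end{equation}

\subsection{Proof of Theorem \ref{Thm:GSSS}}

Normalize $\U(V)=0$, and put $\mathcal Z:=\U(e^{-V})$ and $h:=|\nabla V|/\sqrt d$.

\emph{Step 1: concentration.}
On spherical harmonics of degree $j$, the operator $-\Delta/d$ has eigenvalue $j(j+d-1)/d$, which lies in $[1,j^2]$ for $j\geq1$. Hence $m-1\leq\U(h^2)\leq K^2m$. The LSI for $\nu$ gives
\[
	0\leq\log\mathcal Z=\KL(\U\,|\,\nu)\leq C\,\U(h^2)\leq Cm,
\]
and so $D(\nu)\leq Cm$ by \eqref{Eq:T2}. By \eqref{Eq:Bernstein}, $h$ is $C\sqrt d$-Lipschitz, whence
\begin{equation}
	|\nu(h)-\U(h)|\leq C\sqrt{D(\nu)}. \label{Eq:hmean}
\end{equation}
Now \eqref{Eq:moments} yields $\|h\|_{L^u(\mu)}\leq C\sqrt{m+u}$ for $\mu\in\{\U,\nu\}$. The LSI for $\U$ gives
\[
	0\leq\KL(\nu\,|\,\U)=-\nu(V)-\log\mathcal Z\leq C\nu(h^2),
\]
so $|\nu(V)|\leq Cm$. Applying \eqref{Eq:moments} to $V$, we conclude that $h^2$, $V$ and $\log(d\nu/d\U)$ are $m$-bounded under both $\U$ and $\nu$.

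Let $V^*:=\max_\omega|V(g_{\theta,z}(\omega))|$. By trigonometric interpolation, $V^*$ is at most a constant times the sum of $|V|$ over $2K+1$ equally spaced points of the circle. If $\theta\sim\U$, each of these points is uniform, so $V^*$ is $m$-bounded. By \eqref{Eq:change} it is also $m$-bounded for $\theta\sim\nu$. Applying \eqref{Eq:change} once more, to the laws of the whole chain, shows the same at every iteration of GSSS started from $\U$.

\emph{Step 2: the lower bound on the gap.}
Condition (I) follows from \eqref{Eq:BL} and \eqref{Eq:Bernstein}. By Step 1 and Markov's inequality, for $\theta$ outside a set of $\nu$-measure $e^{-u}$ we have
\[
	h(\theta)^2\leq C(m+u),\qquad\Pp(V^*>C(m+u)\mid\theta)\leq1/20.
\]
The derivative of $V\circ g_{\theta,z}$ at zero has conditional second moment $h(\theta)^2$, so it exceeds $\sqrt{20}\,h(\theta)$ with probability at most $1/20$. The second derivative is bounded by $K^2V^*$ on the whole circle, by Bernstein's inequality. Taylor's formula now gives (F) for a small $\alpha$. By Lemma \ref{Lem:shrink} and Proposition \ref{Prop:profile},
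\begin{equation}
	\Var_\nu(Pf)\leq\Var_\nu(f)-\Dir(f)\leq(1-c/m)\Var_\nu(f), \label{Eq:decay}
\end{equation}
so $\gap(P)\geq c/m$.

\emph{Step 3: the lower bound on $D(\nu)$.}
We show $m\leq C(1+D(\nu))$. We may assume that $m$ is large and $D(\nu)\leq c_0m$ for a small constant $c_0$. Since $\Var_\U(h)\leq C$, we have $\U(h)\geq\sqrt{m-1}-C$, and \eqref{Eq:hmean} gives $\nu(h)\geq\sqrt m/2$.

Put $H:=\Delta V/d$. Integration by parts gives $\U(H)=0$ and $\nu(H)=\nu(h^2)\geq m/4$. The function $H$ is a polynomial of degree at most $K$ with $|H|\leq Cd$, so $\|\nabla^2H\|_{\mathrm{op}}\leq Cd$. Its harmonic expansion gives $\U(|\nabla H|^2)\leq Cdm$. Exactly as for $h$ in Step 1, it follows that $\nu(|\nabla H|^2)\leq Cdm$, and so $\Var_\nu(H)\leq Cm$. Thus $\nu(H\geq m/8)\geq1/2$ for large $m$, and Lemma \ref{Lem:sep} applies.

Since GSSS has cost at most two, Theorem \ref{Thm:barrier}(iii) and $\gap(P)\leq1$ now give $\gap(P)\leq C/m$. This completes (i).

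\emph{Step 4: mixing.}
We follow the spectral profile argument of \cite{GMT}. By Step 1, $\U$ is within total variation distance $\varepsilon/2$ of a law whose $\nu$-density is at most $\exp(C(m+\log(1/\varepsilon)))$. As GSSS is reversible \cite{GSSS}, densities evolve by $f\mapsto Pf$.

Let $f$ be a density with variance $v\geq8$, and put $\ell:=\log(v/4)$. The function $(f-v/4)_+$ is positive on a set of measure at most $4/v$, and its squared norm is at least $v/2$. By \eqref{Eq:Cheeger} and Proposition \ref{Prop:profile},
\[
	\Dir(f)\geq\Dir((f-v/4)_+)\geq cv\min\{1,\ell/m\}.
\]
By \eqref{Eq:decay}, each iteration therefore lowers $\ell$ by at least $c\min\{1,\ell/m\}$. The variance falls below $8$ within $C(m\log(2m)+\log(1/\varepsilon))$ iterations, and below $\varepsilon^2$ within $Cm\log(1/\varepsilon)$ more. This proves the mixing bound.

\emph{Step 5: the number of evaluations.}
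Write $t=\varrho(\theta)e^{-\Xi}$ with $\Xi$ standard exponential. By Bernstein's inequality, all angles with $|\omega|<\Xi/(KV^*)$ are accepted. Shrinking a bracket $(-a,a')$ at a uniform point leaves an expected length of
\[
	\frac{a+a'}2+\frac{aa'}{a+a'}\leq\frac34(a+a').
\]
Given $\theta,z,t$, the expected number of evaluations is thus at most $C+C\log(1+KV^*/\Xi)$. Since $\E V^*\leq Cm$ by Step 1, Jensen's inequality completes (ii).

\emph{Step 6: proof of (iii).}
By (i) we may assume that $D(\nu)$ is large. Let $\varphi$ be $1$-Lipschitz with $\U(\varphi)=0$ and $\nu(\varphi)=W:=\W_1(\nu,\U)$. The Poincar\'e inequality gives $\nu(\varphi<W/2)\leq C/D(\nu)\leq1/4$. So the output satisfies $\varphi(Y)\geq W/2$ with probability at least $1/4$. Lemmas \ref{Lem:frame} and \ref{Lem:Dvoretzky} then give $W^2/16\leq C\,\E\tau/n$. \qed

\subsection{Proof of Theorem \ref{Thm:GPSS}}

For (i), put $m:=1+|b|^2+\|A\|_F^2+\tr B$. We verify the two conditions of Proposition \ref{Prop:profile} and then add the radius update.

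\emph{Step 1: condition (I).}
Given $\theta$, the radius has density proportional to $r^de^{-v(r)}$, where $v(r):=V(r\theta)$ and $r-|b|\leq v'(r)\leq Kr+|b|$. Integration by parts gives $\E[rv'\mid\theta]=n$ and $\E[v'\mid\theta]=d\,\E[1/r\mid\theta]$. Hence
\begin{equation}
	\E[r^2\mid\theta]\leq Cn,\qquad\E[1/r\mid\theta]\leq C/\sqrt n. \label{Eq:radius}
\end{equation}
Apply \eqref{Eq:Bobkov} to $f(r\theta):=(1-\operatorname{dist}(\theta,S)/\varepsilon)_+$, after a cutoff at the origin whose contribution vanishes in the limit. As $|\nabla f|\leq\ind_{S^\varepsilon\setminus S}(\theta)/(\varepsilon r)$ almost everywhere, we get
\[
	\mathcal I(\zeta(f))\leq C\big(1+1/(\varepsilon\sqrt n)\big)\,\nu(S^\varepsilon\setminus S).
\]
Letting $\varepsilon\to0$ gives (I).

\emph{Step 2: condition (F).}
By assumption, $\nabla\Psi(x)=b+Ax+B^{1/2}N_xB^{1/2}x$ for matrices $N_x$ of operator norm at most one. The distribution $\zeta_0\propto e^{-V_0}$ is centered, and by the Poincar\'e inequality its covariance is $\sigma^2I$ with $\sigma\leq1$. In particular, $\ip bx$ and $x^\top Ax$ have mean zero under $\zeta_0$. Since $\zeta$ satisfies $\mathrm{LSI}(1)$, \eqref{Eq:T2} gives
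\[
	\W_2(\zeta_0,\zeta)^2\leq\zeta_0(|\nabla\Psi|^2)\leq Cm.
\]
Using an optimal coupling, we see that the $\zeta$-means of $\ip bx$, $x^\top Ax$, $|Ax|^2$ and $x^\top Bx$ are at most $Cm$ in absolute value. Apply \eqref{Eq:moments} to the Lipschitz functions $|Ax|$, $|B^{1/2}x|$ and $\ip bx$, and then to $x^\top Ax$. This shows that
\[
	T(x):=|\ip bx|+|x^\top Ax|+|Ax|^2+x^\top Bx
\]
is $m$-bounded under $\zeta$. Together with \eqref{Eq:radius}, it follows that for $\theta$ outside a set of $\nu$-measure $e^{-u}$, we have $T(x)\leq C(m+u)$ and $r^2\leq Cn$ with conditional probability at least $19/20$.

Fix such an $x=r\theta$ and put $y:=rz$. Then $\E[yy^\top]\preceq CI$. Moreover, $y^\top Ay$ has mean $-r^2\theta^\top A\theta/d$, and its variance is at most $C\|A\|_F^2$ by the Poincar\'e inequality on the unit sphere of $\theta^\perp$. Therefore
\[
	T':=|\ip by|+|x^\top Ay|+|y^\top Ay|+y^\top By+\ip{\nabla\Psi(x)}y^2
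\]
has conditional mean at most $C(m+T(x))$. So $T'\leq C(m+u)$ with probability at least $19/20$.

Along $x_\omega:=\cos(\omega)x+\sin(\omega)y$, the function $-\log\varrho$ equals $\Psi(x_\omega)$ up to a constant. Its derivative at zero is at most $\sqrt{T'}$, and its second derivative satisfies
\[
	\big|\dot x_\omega^\top\nabla^2\Psi(x_\omega)\dot x_\omega-\ip{x_\omega}{\nabla\Psi(x_\omega)}\big|\leq C(T(x)+T').
\]
Taylor's formula gives (F).

\emph{Step 3: the radius update.}
Let $\mathcal R$ be the conditional expectation given $(\theta,t)$, which is the operator of the radius update. For $f\in L^2_0(\zeta)$ put
\[
	e_1:=\|f-\mathcal Rf\|,\qquad e_2:=\|\mathcal Rf-\Pi\mathcal Rf\|,\qquad\bar f:=\E[f\mid\theta].
\]
Since $Pf=\E[\mathcal S\mathcal Rf\mid r,\theta]$, Lemma \ref{Lem:shrink} gives
\[
	\|Pf\|^2\leq\|\Pi\mathcal Rf\|^2=\|f\|^2-e_1^2-e_2^2.
\]
The gap of one-dimensional slice sampling, applied on each ray, gives $\|f-\bar f\|^2\leq2e_1^2$. Hence $\Dir(\bar f)^{1/2}\leq\|\bar f-\mathcal Rf\|+e_2\leq3e_1+e_2$. By Proposition \ref{Prop:profile},
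\[
	\|f\|^2=\|f-\bar f\|^2+\Var_\nu(\bar f)\leq Cm(e_1^2+e_2^2).
\]
Thus $\|Pf\|^2\leq(1-c/m)\|f\|^2$, which proves (i).

\emph{Step 4: Gaussian targets.}
Let $\Sigma_0$ be the traceless part of $\Sigma$, and now put $m:=1+|\bar x|^2+\|\Sigma_0\|_F^2$. Apply (i), with $K^3$ in place of $K$, taking $V_0(x)=\tr(\Sigma^{-1})|x|^2/(2n)$, $B=0$, and $A$ the traceless part of $\Sigma^{-1}$. Inversion is Lipschitz on $[1/K,1]$, so $\|A\|_F\leq C\|\Sigma_0\|_F$. Together with Theorem \ref{Thm:barrier}(iii) this gives
\[
	c(1+D(\zeta))\leq1/\gap(P)\leq Cm.
\]
It remains to show $m\leq C(1+D(\zeta))$ for large $m$. Let $X\sim\zeta$.

If $\|\Sigma_0\|_F\leq2|\bar x|$, take $H(\theta):=\sqrt n\ip{\bar x}\theta$, and note that $\ip{\bar x}X$ has mean $|\bar x|^2\geq cm$ and variance at most $m$. Otherwise take $H(\theta):=n\,\theta^\top\Sigma_0\theta$, and note that $X^\top\Sigma_0X$ has mean at least $\|\Sigma_0\|_F^2-|\bar x|^2\geq cm$ and variance at most $4m$. Since $|X|^2\leq Cn$ with probability at least $3/4$, in both cases $H(X/|X|)\geq cm$ with probability at least $1/2$. Also $\U(H)=0$, $\U(|\nabla H|^2)\leq4nm$ and $\|\nabla^2H\|_{\mathrm{op}}\leq Cn$. Lemma \ref{Lem:sep} completes the proof. \qed

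\section{Discussion} \label{Sec:discussion}

We close with three remarks. Firstly, the factor $1+o(1)$ in Theorem \ref{Thm:barrier}(i) is sharp. For the density $e^{\ip b\theta}$ with $b\neq0$, evaluations at $k$ orthonormal points reveal the projection of $b$ onto their span. Returning its direction has cost $k$. The test function $\ip b\cdot/|b|$ shows that the output law has anisotropy at least $(1-o(1))k$ as $k\to\infty$.

Secondly, the barrier rests on the orientation being unknown. It does not constrain methods that use gradients or a known coordinate structure, such as a Gibbs sampler for a product target. For a scheme that learns a transformation, as in \cite{PATT}, it applies to the base sampler and the transformed target once the transformation is frozen. Such a scheme can only reach a dimension-independent gap at bounded cost if it makes $D$ bounded. For the Gaussians of Theorem \ref{Thm:GPSS}(ii), this means learning the covariance up to scale to constant accuracy in Frobenius norm, which is much more than accuracy in operator norm.

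Thirdly, the barrier holds for all targets, but its attainment needs assumptions. The uniform distribution on a band $\{|\theta_1|<\varepsilon\}$ has bounded anisotropy, yet the gap of GSSS tends to zero with $\varepsilon$, because its moves end ever closer to $\pm\theta$. We do not know the largest class of targets on which GSSS is optimal. Our convergence guarantees also concern the spectral gap and total variation only. Whether GSSS is Wasserstein contractive on regular targets, at the rate permitted by Theorem \ref{Thm:barrier}(ii), remains open.

\end{document}
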